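\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}\newcommand{\Q}{\mathcal Q}\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}\newcommand{\cL}{\mathcal L}\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\tsp}{\mathrm{TSP}}\newcommand{\vol}{\mathrm{Vol}}

\title{Collection Rates and Circulations in the Dynamic Stochastic Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dynamic Stochastic Traveling Salesman Problem asks how long a control system needs to visit $n$ independent targets of density $f$. Adler, Gal and Karaman bounded this time below by a multiple of $n^{1-1/\gamma}\int f^{1-1/\gamma}g^{-1/\gamma}$, where $\gamma$ and $g$ describe the volumes of small reachable sets. For symmetric systems they gave an upper bound at least $24(3/2)^\gamma$ times as large. We sharpen these bounds for control-affine systems that satisfy constant-rank, controllability and compactness conditions. For symmetric systems in which almost any two configurations over a point have different directions of motion, we reduce the gap to $\gamma/(\gamma-1)$, which is $3/2$ for the Reeds--Shepp car. We obtain the same gap for translation-invariant Dubins-type vehicles, which are not symmetric, when $f$ is continuous. There the integral is replaced by the value of a linear program. For symmetric systems whose directions of motion depend only on position, we prove that the normalized tour length converges. In the other two cases convergence remains open.
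\end{abstract}

\section{Introduction and Motivation}

\subsection{Introduction, motivation, and previous work}

A vehicle that inspects a large set of sites has to solve a Traveling Salesman Problem (TSP). If its motion obeys differential constraints, the time between two sites depends on how it arrives and how it leaves, so the problem is no longer a metric one. With random sites this is the \emph{Dynamic Stochastic TSP} (DSTSP).

For Euclidean motion in $\R^d$, Beardwood, Halton and Hammersley \cite{bhh} showed that the optimal length is asymptotic to a constant times $n^{1-1/d}\int f^{1-1/d}$. For the Dubins car, Savla, Frazzoli and Bullo \cite{sfb} attained the optimal order $n^{2/3}$ by recursive bead tiling. General systems were studied by Itani, Frazzoli and Dahleh \cite{ifd} and by Adler and Karaman \cite{ak}. The order of growth is $n^{1-1/\gamma}$ when the region reachable in time $\eps$ has volume of order $\eps^\gamma$.

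The closest earlier work is that of Adler, Gal and Karaman \cite{agk}; see also \cite{adler}. They write this volume as $g\eps^\gamma$, call $g$ the agility, and consider
\[
I(f)=\int f^{1-1/\gamma}g^{-1/\gamma}\,dx .
\]
Their Theorem 1 gives the asymptotic lower bound $\beta^{-1}I(f)$ for the tour length divided by $n^{1-1/\gamma}$. For symmetric systems it gives the upper bound $12s\alpha^{-1/\gamma}I(f)$. Here $s\ge2$ and $\alpha\le1$ describe a hierarchical tiling, and $\beta\ge(3/2)^\gamma+3\log b$ for a covering number $b$. The two bounds therefore differ by a factor of more than $81$ when $\gamma=3$. The authors ask whether $\alpha$ is an artifact of their algorithm and whether a limit exists. They obtain no matching dependence on $f$ for nonsymmetric systems.

\subsection{Contribution}

We work with \emph{regular} control-affine systems (Definition~\ref{def:reg}). These are the equiregular systems that motivate the more abstract axioms of \cite{agk}, with a rank condition on the projection to the workspace. We treat three classes.
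\begin{itemize}
\item For symmetric \emph{turning} systems, such as the Reeds--Shepp car and the differential drive, we reduce the gap to $\gamma/(\gamma-1)$. In terms of $I(f)$, the constant $12s\alpha^{-1/\gamma}\ge24$ becomes less than $2.76$, so $\alpha$ plays no role.
\item For translation-invariant \emph{Dubins-type} vehicles and continuous $f$, we determine the dependence on $f$ up to the same factor $\gamma/(\gamma-1)$.
\item For symmetric \emph{rigid} systems, which include those whose targets are full configurations, we prove a Beardwood--Halton--Hammersley limit.
\end{itemize}
Every regular symmetric real-analytic system with connected fibres is turning or rigid.

The factor $\gamma/(\gamma-1)$ has a simple origin. Passes through a point in different directions meet almost disjoint sets of targets. Each pass therefore finds the unvisited targets distributed like a fresh Poisson process, and it can collect them at the best rate available to a single pass. When a fraction $t$ remains, that rate is proportional to $t^{1/\gamma}$, and $\int_0^1t^{-1/\gamma}dt=\gamma/(\gamma-1)$.

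Several tools are borrowed. Counting discretized trajectories comes from \cite{adht,ak,agk}, and our collection rate is an analogue of the greedy path constant \cite{gk,verges}. Covering in small random rounds is R\"odl's method \cite{rodl}. Circulations are the closed measures of Mather theory \cite{mane}. The final sweeps adapt the bead tiling of \cite{sfb}. The limit theorem follows the subadditive approach described in \cite{yukich}, with the random partition of \cite{ckr}.

\subsection{Paper organization}

Section~\ref{sec:pre} defines the problem and Section~\ref{sec:res} states the results. Section~\ref{sec:ass} gives the assumptions and their first consequences. The lower bound is proved in Section~\ref{sec:lb}, the upper bound in Section~\ref{sec:ub}, and the limit in Section~\ref{sec:rigid}. The appendices compare our constants with agility and collect the last targets in the nonsymmetric case.

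\section{Preliminaries and Problem Definition}\label{sec:pre}

\subsection{The dynamic system}

The workspace $\X$ is a Riemannian manifold of dimension $d\ge2$ with volume $dx$. The configuration space $\Q$ has a projection $p:\Q\to\X$ with fibres $F_x=p^{-1}(x)$. A \emph{trajectory} $\pi$ is a solution of
\[
\dot\pi=h(\pi,u):=\sum_i u_ih_i(\pi),\qquad u(t)\in\U\subset\R^m,
\]
together with its measurable control. The fields $h_i$ are smooth, and a drift is encoded by fixing one coordinate of $u$ at $1$. The \emph{mean control} of $\pi$ is the time average of $u$. The system $\Pi$ is \emph{symmetric} if $\U=-\U$.

We write $d_\Pi(q,q')$ for the least travel time from $q$ to $q'$. For finite $S\subset\X$, $\tsp(S)$ is the infimum of the durations of trajectories whose projection contains $S$. The targets $X_1,\dots,X_n$ are iid with a density $f$, always of compact support. An event holds \emph{with very high probability} (wvhp) if it fails with probability at most $e^{-cn^{c'}}$ for some $c,c'>0$ and all large $n$.

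\subsection{Small-time constraint factor and agility}

Let $\Delta^k_q$ be the span at $q$ of the brackets of the $h_i$ of length at most $k$, with $\Delta^0_q=0$. The \emph{directions of motion} at $q$ form the space $E_q=dp(\Delta^1_q)$. Put
\[
\gamma=\sum_{k\ge1}k\big(\dim dp(\Delta^k_q)-\dim dp(\Delta_q^{k-1})\big).
\]
For symmetric $\Pi$, let $\bar R_\eps(q)$ be the projection of the set reachable from $q$ within time $\eps$. As in \cite{agk}, the agility is $g(q)=\lim_{\eps\to0}\eps^{-\gamma}\vol\bar R_\eps(q)$, and $g(x)=\max_{q\in F_x}g(q)$. An integer $b\ge2$ is a \emph{branching factor} if, for each $\eta>0$ and all small $\eps$, every $d_\Pi$-ball of radius $2\eps$ is covered by $b$ balls of radius $(1+\eta)\eps$.

\subsection{Collection rate and circulations}

For a relatively compact open $O\subset\Q\times\U$, consider the trajectories of duration $\tau$ whose pair (initial configuration, mean control) lies in $O$. Let $\cN(O,\tau,n)$ be the largest number of points that one of them visits in a Poisson process of intensity $n\,dx$.

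\begin{definition}
The \emph{collection rate} is
\[
\omega(q,u)=\inf_{O\ni(q,u)}\ \limsup_{\tau\to0}\ \limsup_{n\to\infty}\frac{\E\,\cN(O,\tau,n)}{\tau n^{1/\gamma}},
\qquad \omega(x)=\max_{F_x\times\U}\omega .
\]
\end{definition}
Both functions are upper semicontinuous, and neither involves $f$.

\begin{definition}
A \emph{circulation} is a finite, compactly supported measure $\mu\ge0$ on $\Q\times\U$ such that $\int d\chi(h(q,u))\,d\mu=0$ for every smooth $\chi:\Q\to\R$. We set
\[
\V(f)=\inf\big\{\mu(\Q\times\U):\ \mu\text{ is a circulation and } p_*(\omega\mu)\ge f^{1-1/\gamma}dx\big\}.
\]
\end{definition}
One should think of $\mu$ as recording where a long tour spends its time. The constraint says that enough collecting is done everywhere.

\section{Main Results}\label{sec:res}

The classes of systems are defined precisely in Section~\ref{sec:ass}. Briefly, \emph{regular} refers to constant ranks, controllability and compact fibres. A system is \emph{turning} if $E_q\ne E_{q'}$ for almost all pairs in a fibre, and \emph{rigid} if $E_q$ is constant on fibres. A \emph{Dubins-type} vehicle moves in $\R^d$, is translation-invariant, cannot stop, and steers its heading.

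\subsection{Main concentration bounds}

\begin{theorem}\label{thm:main}
Let $\Pi$ be regular and let $f$ have compact support. Suppose that either
\begin{enumerate}
\item[(a)] $\Pi$ is symmetric and turning, or
\item[(b)] $\Pi$ is of Dubins type and $f$ is continuous.
\end{enumerate}
Then $0<\V(f)<\infty$, and for every $\delta>0$,
\[
(1-\delta)\,\V(f)\le\frac{\tsp(X_1,\dots,X_n)}{n^{1-1/\gamma}}\le(1+\delta)\,\frac{\gamma}{\gamma-1}\,\V(f)\qquad\text{wvhp}.
\]
For large $n$ the same bounds hold for the mean, and the failure probability is at most $e^{-cn}$ in case (a) and $e^{-cn^{1-2/\gamma}}$ in case (b). In case (a),
\begin{equation}\label{eq:Vsym}
\V(f)=\int f(x)^{1-1/\gamma}\,\omega(x)^{-1}\,dx .
\end{equation}
\end{theorem}

In both cases $\gamma\ge3$. The gap is $3/2$ for the planar Reeds--Shepp, differential-drive and Dubins vehicles, and $5/4$ for the Dubins vehicle in $\R^3$. For a comparison in terms of agility, put
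\[
c_\gamma=\max_{t>0}\frac{1-e^{-t}}{(2t)^{1/\gamma}},\qquad C_\gamma=\frac{\gamma}{(\gamma-1)c_\gamma},\qquad \beta'=\frac{3e}{\gamma}(\log b)^{1-1/\gamma}.
\]

\begin{corollary}\label{cor:explicit}
Let $\Pi$ be regular, symmetric and turning, with branching factor $b$. For every $\delta>0$,
\[
(1-\delta)\,\frac{I(f)}{\beta'}\le\frac{\tsp(X_1,\dots,X_n)}{n^{1-1/\gamma}}\le(1+\delta)\,C_\gamma I(f)\qquad\text{wvhp}.
\]
\end{corollary}

Taking $t=2$ gives $C_\gamma<2.76$, and taking $t=\log\gamma$ gives $C_\gamma\to1$ as $\gamma\to\infty$. Also $\beta'\le e\max(1,\log b)<\beta$. So on this class both constants of \cite{agk} are improved.

\begin{remark}
In case (b), no constant multiple of $\int f^{1-1/\gamma}$ is an upper bound for all $f$. Take the planar Dubins car, with $f$ supported in a disc of small radius $r$. A long trajectory spends a fraction $O(r)$ of its time in the disc. By the superposition principle recalled in Lemma~\ref{lem:plan}, a circulation has a fraction $O(r)$ of its mass there. Hence $\V(f)\ge cr^{-1}\int f^{2/3}$.
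\end{remark}

\subsection{An exact limit}

\begin{theorem}\label{thm:rigid}
Let $\Pi$ be regular, symmetric and rigid. There is a locally integrable $\kappa:\X\to(0,\infty)$ such that, for every compactly supported density $f$ and every $\delta>0$,
\[
\Big|\frac{\tsp(X_1,\dots,X_n)}{n^{1-1/\gamma}}-\int\kappa f^{1-1/\gamma}dx\Big|\le\delta
\]
with probability at least $1-e^{-cn}$ for large $n$. The normalized mean converges to the same integral.
\end{theorem}

If a Lie group of volume-preserving symmetries acts transitively on $\X$, then $\kappa$ and $g$ are constant, and the limit has the form $\beta_\Pi I(f)$ proposed in \cite{agk}. An example is the Reeds--Shepp car with prescribed headings at the targets. We do not claim that $\kappa g^{1/\gamma}$ is constant in general.

\begin{corollary}\label{cor:analytic}
Let $\Pi$ be regular and symmetric, with $p$ and the $h_i$ real-analytic and with connected fibres. Almost surely, the upper and lower limits of $\tsp(X_1,\dots,X_n)/n^{1-1/\gamma}$ differ by a factor of at most $\gamma/(\gamma-1)$.
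\end{corollary}

\section{Assumptions}\label{sec:ass}

\subsection{Assumptions about the dynamics}

\begin{definition}\label{def:reg}
The system $\Pi$ is \emph{regular} if:
\begin{enumerate}
\item $\X$ is complete and $p$ is a proper surjective submersion;
\item $\U$ is compact and convex and spans $\R^m$;
\item the workspace speed is bounded, and $d_\Pi$ is bounded on compact sets;
\item $\dim\Delta^k_q$ and $\dim dp(\Delta^k_q)$ do not depend on $q$, and $\Delta^k=T\Q$ for large $k$.
\end{enumerate}
\end{definition}
We assume regularity throughout. We fix a smooth volume $dq$ on $\Q$ and factor it into $dx$ and volumes on the fibres.

\begin{definition}
The system is \emph{turning} if, for all $x$ outside a closed null set, $E_q\neq E_{q'}$ for almost every $(q,q')\in F_x^2$. It is \emph{rigid} if $E_q$ depends only on $p(q)$.
\end{definition}
A turning system has $\dim E_q<d$, so $\gamma\ge3$. The fields $\cos\theta\,\partial_{x_1}+\sin\theta\,\partial_{x_2}$ and $\partial_\theta$ give turning systems with $\gamma=3$. A rectangular $\U$ gives the Reeds--Shepp car in its usual convexified form, and a rhombus gives the differential drive.

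\begin{definition}
The system is of \emph{Dubins type} if $\X=\R^d$, $\Q=\R^d\times\Theta$ for a closed manifold $\Theta$, and
\[
\dot x=v(\theta),\qquad\dot\theta=\sum_{i\ge1}u_ih_i(\theta),\qquad (u_i)_{i\ge1}\in\U'.
\]
We require that $0$ is interior to $\U'$, that the $h_i$ span $T\Theta$, that $v$ never vanishes, and that the \emph{heading} $v/|v|:\Theta\to S^{d-1}$ is a submersion. Thus $h_0=v\cdot\partial_x$ and $\U=\{1\}\times\U'$.
\end{definition}
These systems have $\gamma=2d-1$ and are turning, with empty exceptional set. They include Dubins vehicles in every dimension, also in a constant wind slower than the vehicle.

\subsection{The local model}\label{sec:model}

Near any configuration, choose a frame $Y_1,\dots,Y_N$ of $T\Q$ with weights $w_j$ such that the fields of weight at most $k$ span $\Delta^k$. By regularity we can arrange that $Y_{d+1},\dots,Y_N$ span $\ker dp$, and that the projections of $Y_1,\dots,Y_d$ span unit volume. Then $\gamma=w_1+\dots+w_d$. For $\xi=(y,z)\in\R^d\times\R^{N-d}$ put
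\[
\Psi_{q,\eps}(\xi)=e^{\eps^{w_N}\xi_NY_N}\circ\dots\circ e^{\eps^{w_1}\xi_1Y_1}(q),\qquad \psi_{q,\eps}(y)=p(\Psi_{q,\eps}(y,z)).
\]
The map $\psi_{q,\eps}$ does not depend on $z$, and its Jacobian is $(1+O(\eps))\eps^\gamma$ on bounded sets. Let $d_*\le d_\Pi$ be the distance for the control set $\operatorname{conv}(\U\cup-\U)$.

These are canonical coordinates of the second kind. We use three standard facts about them at equiregular points \cite{bellaiche}, \cite[Ch.~2]{jean}.
\begin{itemize}
\item For a section $Y$ of $\Delta^k$, the field $\eps^k\Psi_{q,\eps}^*Y$ extends smoothly in $(q,\eps,\xi)$ to $\eps=0$.
\item At $\eps=0$ these fields are left-invariant for a nilpotent group law on $\R^N$. The dilations $\xi_j\mapsto t^{w_j}\xi_j$ are automorphisms of this group.
\item Locally uniformly in $q$, the $d_*$-ball of small radius $\eps$ about $q$ lies between the images under $\Psi_{q,\eps}$ of two fixed boxes. We call the larger box $B_0$.
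\end{itemize}
The fields $\eps\Psi_{q,\eps}^*h_i$ form the \emph{rescaled system} at $(q,\eps)$. At $\eps=0$ they form the \emph{model} at $q$.

The limits of $Y_{d+1},\dots,Y_N$ are left-invariant and span the $z$-directions. Hence left translations induce a transitive action $y\mapsto\mathsf gy$ on $\R^d$. By homogeneity, $(\mathsf gy)_j$ is $y_j$ plus a polynomial in $\mathsf g$ and the coordinates of $y$ of lower weight. So the action preserves Lebesgue measure, and $(\mathsf gy)_j=y_j+\mathsf g_j$ when $w_j=1$.

For fixed $x$, we will change variables from $q$ to the pair consisting of $y=\psi_{q,\eps}^{-1}(x)$ and $q'=\Psi_{q,\eps}(y,0)\in F_x$. Reversing the flows recovers $q$ from $(y,q')$, and
\begin{equation}\label{eq:cov}
dq=(1+O(\eps))\,\eps^\gamma\,dy\,dq'
\end{equation}
for bounded $y$, locally uniformly in $x$.

\begin{lemma}\label{lem:steer}
In $\Pi$ or in a model, let $\xi$ be a configuration and $\eta>0$. There are nonempty open sets $B\ni\xi$ and $B'$ such that every point of $B$ can be steered to every point of $B'$ in time less than $\eta$. This persists under small $C^1$ perturbations of the fields.
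\end{lemma}
\begin{proof}
By Krener's construction \cite{krener}, some concatenation of $N$ constant controls, with total time less than $\eta$, has an endpoint whose derivative in the $N$ durations is invertible. Apply the implicit function theorem.
\end{proof}

In the symmetric case any two points of $B$ are joined in time less than $2\eta$. By copying controls and correcting endpoints, we see that rescaled distances converge locally uniformly to the model distance as $(q',\eps)\to(q,0)$. In particular $\eps^{-\gamma}\vol\bar R_\eps(q')\to g(q)$, and $g$ is continuous and positive.

\subsection{Reduction to Poisson expectations}

The first part of the next lemma is a qualitative form of the adversarial bound in \cite{agk}. We prove it without a tiling hypothesis.

\begin{lemma}\label{lem:worst}
Let $\Pi$ be symmetric. Within a fixed compact set:
\begin{enumerate}
\item[(i)] any $k$ targets can be visited in time $Ck^{1-1/\gamma}$;
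\item[(ii)] any $k$ trajectories, some possibly reversed, can be joined into one at an extra cost $o(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) It suffices to treat large $k$ and targets near a point $x$. Choose $q\in F_x$ and a constant control with nonzero workspace velocity at $q$. Run it for a short fixed time from a random start with a continuous density that is positive at $q$. Mark the configurations $q_i$ reached at times $ir$, where $r=k^{-1/\gamma}$.

By \eqref{eq:cov}, a target near $x$ lies on average in at least $cr^{\gamma-1}$ of the sets $\psi_{q_i,r}([-1,1]^d)$. It never lies in more than $C$ of them. So some $\lceil r^{1-\gamma}\rceil$ such runs cover a fixed fraction of the targets. The runs, with a detour of length $O(r)$ to each covered target, cost $O(k^{1-1/\gamma})$. Repeat on the remaining targets and sum a geometric series.

(ii) Partition the compact set into finitely many cells of $d_\Pi$-diameter at most $\eta$. Group the trajectories by their initial and final cells, and traverse each group alternately forwards and backwards. The extra cost is at most $\eta k+C_\eta$.
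\end{proof}

For integrable $f\ge0$ of compact support, let $\cP_{nf}$ be a Poisson process of intensity $nf$, and put
\[
\cL_n(f)=n^{-(1-1/\gamma)}\,\E\,\tsp(\cP_{nf}).
\]
We claim that it suffices to prove the asserted bounds for $\cL_n(f)$.

In the symmetric case, Lemma~\ref{lem:worst} gives $|\tsp(S)-\tsp(S')|\le C|S\triangle S'|^{1-1/\gamma}$. Hence the Poisson and iid means differ by $o(n^{1-1/\gamma})$. For supports in a fixed compact set it also gives
\begin{equation}\label{eq:L1}
|\cL_n(f)-\cL_n(f')|\le C\|f-f'\|_1^{1-1/\gamma}.
\end{equation}
Consider the minimum of $n^{1/\gamma}\tsp(S)+M(n-|S|)$ over subsets $S$ of the targets. It is within $CM^{1-\gamma}n$ of $n^{1/\gamma}\tsp(X_1,\dots,X_n)$, and it changes by at most $M$ when one target moves. McDiarmid's inequality with $M$ large gives the failure probability $e^{-cn}$.

In the Dubins-type case, adding or moving a target changes $\tsp$ by $O(1)$. The two means then differ by $O(\sqrt n)=o(n^{1-1/\gamma})$, and McDiarmid's inequality gives the failure probability $e^{-cn^{1-2/\gamma}}$.

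\section{The DSTSP Lower Bound}\label{sec:lb}

\subsection{Orienteering estimates}

Take a family of trajectories in a bounded region, each with a deterministic nonnegative bonus, the bonuses being bounded. Let $Z$ be the supremum of the bonus plus the number of Poisson points visited. Deleting one point lowers $Z$ by an amount in $[0,1]$, and these amounts sum to at most $Z$. For such self-bounding variables, \cite{blm} gives
\[
\log\E e^{tZ}\le(e^t-1)\E Z,\qquad \operatorname{Var}Z\le\E Z .
\]
The Poisson case follows from the case of independent variables by binomial approximation. By Jensen's inequality, any $k$ such variables satisfy, for $t>0$,
\begin{equation}\label{eq:max}
\E\max_iZ_i\le t^{-1}\big(\log k+(e^t-1)\max_i\E Z_i\big).
\end{equation}

Fix $q$ and $\lambda\in\R^m$, and take a unit Poisson process on $\R^d$. Give a model trajectory the score ``points visited plus $\lambda\cdot\int u\,dt$''. Let $M_L$ be the expected best score among model trajectories of duration $L$ that start in $B_0$.

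\begin{lemma}\label{lem:chain}
The rate $\omega(q,u)$ is finite, and $\omega(q,u)+\lambda\cdot u\le\liminf_{L\to\infty}M_L/L$.
\end{lemma}
\begin{proof}
Choose $c$ with $\lambda\cdot u+c\ge0$ on $\U$. Fix $L\ge1$, put $\eps=n^{-1/\gamma}$, and take a maximal $\eps$-separated set for $d_*$ near $q$. Cut a trajectory of duration $\tau$, slightly extended, into $k=\lceil\tau/(L\eps)\rceil$ pieces of duration $L\eps$. Its \emph{itinerary} lists a net point within $\eps$ of the start of each piece. Comparing volumes of balls shows that there are at most $C\eps^{-C}(CL)^{Ck}$ itineraries.

For a fixed finite set of points, the best score in the rescaled system is upper semicontinuous at $(q,0)$. This holds because the controls are weak-$*$ compact and trajectories depend continuously on them. By Fatou's lemma, the expected best score is at most $M_L+1$ near $(q,0)$.

Give a trajectory the bonus $\eps^{-1}\int(\lambda\cdot u+c)\,dt$. For small $O$ and $\tau$, the variable $Z$ of each itinerary has mean at most $k(M_L+cL+1)$. Now \eqref{eq:max} yields
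\[
\omega(q,u)+\lambda\cdot u+c\le\frac{e^t-1}{t}\cdot\frac{M_L+cL+1}{L}+\frac{C\log(CL)}{tL}.
\]
The case $L=1$ gives finiteness. Then let $L\to\infty$ and $t\to0$.
\end{proof}

\begin{proposition}\label{prop:agility}
If $\Pi$ is symmetric, then $\omega(x)\ge c_\gamma g(x)^{1/\gamma}$. If $b$ is a branching factor, then also $\omega(x)\le\beta'g(x)^{1/\gamma}$.
\end{proposition}
The proof is in Appendix~\ref{app:agility}.

We can now verify \eqref{eq:Vsym} for every symmetric system. A feasible $\mu$ has $p_*\mu\ge f^{1-1/\gamma}\omega(x)^{-1}dx$. Conversely, choose a measurable maximizer $(q(x),u(x))$ of $\omega$ over each fibre. Time reversal gives $\omega(q,-u)=\omega(q,u)$. Splitting the mass $f^{1-1/\gamma}\omega(x)^{-1}dx$ equally between $(q(x),\pm u(x))$ therefore gives a feasible circulation.

\subsection{From tours to circulations}

\begin{proposition}\label{prop:lb}
For every regular system and continuous $f$, $\liminf_n\cL_n(f)\ge\V(f)$.
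\end{proposition}
\begin{proof}
Let the lower limit be $\ell<\infty$. We may assume that a tour takes a bounded time between consecutive targets. It then stays in a fixed compact set $K\subset\Q$.

Let $W>(f\circ p)^{1/\gamma}\omega$ be continuous on $K\times\U$. Cover $K\times\U$ by finitely many small sets $O$ from the definition of $\omega$, and dominate $f$ by a constant near each. The variance bound shows the following for every sufficiently small $\tau$. With probability tending to $1$, each trajectory of duration $\tau$, with start $q\in K$ and mean control $\bar u$, visits at most $\tau n^{1/\gamma}W(q,\bar u)$ targets.

Choose such functions $W_k$ decreasing to $(f\circ p)^{1/\gamma}\omega$, with corresponding $\tau_k\to0$. By Markov's inequality there are $n_k\to\infty$ and realizations of $\cP_{n_kf}$ with three properties:
\begin{itemize}
\item the preceding bound holds;
\item some tour has duration at most $(\ell+1/k)n_k^{1-1/\gamma}$;
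\item the counting measures divided by $n_k$ converge weakly to $f\,dx$.
\end{itemize}
Cut the tour into pieces of duration $\tau_k$, with starts $q_i$ and mean controls $\bar u_i$. Let $\mu_k$ put mass $\tau_kn_k^{-(1-1/\gamma)}$ at each $(q_i,\bar u_i)$. Along a subsequence $\mu_k\to\mu$, where $\mu$ has mass at most $\ell$.

For smooth $\chi$ we have $\chi(q_{i+1})-\chi(q_i)=\tau_k\,d\chi(h(q_i,\bar u_i))+O(\tau_k^2)$. The left side telescopes, so $\mu$ is a circulation. For continuous $\chi\ge0$ on $\X$, counting targets piece by piece gives $\int\chi f\,dx\le\int(\chi\circ p)W_l\,d\mu$ for every $l$. Letting $l\to\infty$ gives $f\,dx\le f^{1/\gamma}p_*(\omega\mu)$. Hence $\mu$ is feasible.
\end{proof}

\section{The DSTSP Upper Bound}\label{sec:ub}

In this section $\Pi$ is as in Theorem~\ref{thm:main}. By \eqref{eq:Vsym}, \eqref{eq:L1} and Proposition~\ref{prop:agility}, we may assume in case (a) that $f$ is continuous and supported away from the exceptional null set.

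\subsection{Gaits}

Our first aim is to achieve the collection rate along a route whose waypoints do not depend on the targets. We begin by transferring exact visits from the model to the system.

\begin{lemma}\label{lem:stable}
Fix $q$ and $k$. The following holds for almost every $k$-tuple in $\R^d$. Suppose that a model trajectory from the origin visits the tuple, lasts less than $T$, and ends in an open set $B$. Then the same can be done in every rescaled system with $(q',\eps)$ close enough to $(q,0)$.
\end{lemma}
\begin{proof}
In the symmetric case, use the same control and add short round trips by Lemma~\ref{lem:steer}.

In the Dubins-type case, take $Y_1=h_0$. By homogeneity the model has $\dot y_1=1$, $\dot z$ linear in $u$, and $\dot y_2,\dots,\dot y_d$ linear in $(y_1,z)$. Fix distinct positive first coordinates $t_1,\dots,t_k$. The other workspace coordinates at these times depend affinely on the control, so they range over a convex set. Its boundary is null. By Fubini's theorem we may assume that the tuple lies in its interior.

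There is then an affine family of admissible controls, indexed by small $e\in\R^{(d-1)k}$, whose output is the tuple displaced by $e$. Mix these controls, with a small fixed weight, into the given control, which we first extend slightly. The endpoint stays in $B$. The map from $e$ and $k$ times to the $k$ positions is a local diffeomorphism at the tuple. By Brouwer's theorem, every uniformly close continuous map also attains the tuple.
\end{proof}

\begin{definition}
A \emph{gait} $G$ with tolerance $\eta$ consists of a $T$-periodic control $u_G$ with mean $\bar u_G$, a compact window $D\subset\R^d$, a Borel rule that selects $S(P)\subset P$ from each finite $P\subset D$, and an open domain $O_G\subset\Q$ carrying a frame.

Let $\Phi_\eps(q)$ be the configuration reached from $q$ at time $T\eps$ under $u_G(t/\eps)$. We call $\psi_{q,\eps}(D)$ the \emph{territory} of the \emph{anchor} $q$. For some $c>0$ and all small $\eps$ we require:
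\begin{enumerate}
\item[(G1)] for $q\in O_G$ and every $P$, some trajectory of duration at most $(1+\eta)T\eps$ goes from $q$ to $\Phi_\eps(q)$ through $\psi_{q,\eps}(S(P))$;
\item[(G2)] if $q_i=\Phi_\eps^i(q_0)\in O_G$ for $0\le i\le k$, then their territories are disjoint and $\operatorname{dist}(pq_0,pq_k)\ge ck\eps$.
\end{enumerate}
The \emph{rate} of $G$ is $a_G=\E|S(\cP)|/T$, where $\cP$ is a unit Poisson process on $D$.
\end{definition}

\begin{lemma}\label{lem:gait}
For all $q,u,\lambda$ and $\eta>0$, there is a gait with tolerance $\eta$ and $q\in O_G$ such that
\[
a_G+\lambda\cdot\bar u_G\ge\omega(q,u)+\lambda\cdot u-\eta .
\]
There is also a gait with tolerance $\eta$, $q\in O_G$ and $a_G>0$.
\end{lemma}
\begin{proof}
\emph{Step 1: localizing near one curve.} Dilate the model by $1/L$, so that the duration is $1$ and the intensity is $L^\gamma$. For a weak-$*$ open set $\mathcal O$ of controls on $[0,1]$, let $\cN_L(\mathcal O)$ be the best count with a control in $\mathcal O$ and a start in the dilated box $B_0$. There is a control $u^*$ such that
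\[
\limsup_{L}\E\,\cN_L(\mathcal O)/L\ge a:=\omega(q,u)+\lambda\cdot u-\lambda\cdot\textstyle\int_0^1u^*
\]
for every $\mathcal O\ni u^*$. Otherwise a finite cover of the compact set of controls, together with \eqref{eq:max}, would contradict Lemma~\ref{lem:chain}.

\emph{Step 2: separating successive periods.} Apply Lemma~\ref{lem:steer} at the origin of the model and fix $\mathsf a\in B'$. The trajectory with control $u^*$ from $\mathsf a$ ends at some point $\mathsf b$. Its projection is a null set, since $d\ge2$. Let $D_0$ be a small open neighborhood of that projection.

Choose a closed ball in $\mathsf bB'$ on which some coordinate $\mathsf g_j$, with $j\le d$ and $w_j=1$, does not vanish. Let $\mathsf g$ be uniform in this ball. Then $\mathsf g^iD_0$ misses $D_0$ for all $i>i_0$, where $i_0$ stays fixed as $D_0$ shrinks. Nonzero powers are diffeomorphisms of the group, so $\mathsf g\mapsto\mathsf g^{-i}y$ is a submersion. Hence, for small $D_0$,
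\begin{equation}\label{eq:shift}
\mathbb P\Big[y\in\bigcup_{i\ge1}\mathsf g^iD_0\Big]\le C\,\vol(D_0)\le\eta\qquad(y\in D_0).
\end{equation}

Choose $\mathcal O$ small and then $L$ large, with $\E\,\cN_L(\mathcal O)\ge(a-\eta)L$. We do this so that the competing trajectories, translated by $\mathsf a$, start in $B'$, project into $D_0$, and end in $\mathsf bB$. Apply \eqref{eq:shift} to the points of an optimal set. This gives a fixed $\mathsf g$ and a compact $D\subset D_0\setminus\bigcup_{i\ge1}\mathsf g^iD_0$ that contains, on average, at least $(1-2\eta)\E\,\cN_L(\mathcal O)$ of those points. The sets $\mathsf g^iD$ are pairwise disjoint.

\emph{Step 3: the gait.} One period of the reference control steers from the origin to $\mathsf a$, follows $u^*$, and steers from $\mathsf b$ to $\mathsf g$. Its duration lies in $[1,1+2\eta]$.

Let $S(P)$ be a largest subset of $P$ that can be visited within time $1+3\eta$, between the origin and the reference endpoint, in every rescaled system within $1/l$ of $(q,0)$. This is a closed condition on tuples, so $S$ can be chosen Borel. By Lemmas~\ref{lem:stable} and~\ref{lem:steer}, the part of the optimal set in $D$ almost surely qualifies for large $l$. Take $l$ large and dilate back by $L$. We obtain (G1) with tolerance $3\eta$, together with $a_G\ge a-O(\eta)$ and $\bar u_G=\int u^*+O(\eta)$.

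Since $\mathsf g_j\ne0$, we have $dp(h(q,\bar u_G))\neq0$. On a small domain, some smooth function on $\X$ therefore increases by at least $c\eps$ in each period. This gives the distance bound in (G2). It also separates territories whose indices differ by more than a constant. For bounded differences, the rescaled territories converge to the disjoint compact sets $\mathsf g^iD$ as $(q_0,\eps)\to(q,0)$. Shrinking the domain completes (G2), and renaming $\eta$ proves the first claim.

For the second claim, keep the reference control and let $D$ be a tiny ball about the projection of $\mathsf a$. Any single point of $D$ can be visited, so the same construction has positive rate.
\end{proof}

\subsection{Plans}

A \emph{leg type} is a triple $(G,\tau,\sigma)$, where $G$ is a gait, $\tau>0$, and $\sigma\ge0$ is a continuous compactly supported density on $\Q$. Let $\sigma_t$ be the image of $\sigma$ under the flow of $h(\cdot,\bar u_G)$. We require that $\sigma_t$ is supported in $O_G$ for $0\le t\le\tau$. The projection of the union of these supports is the \emph{footprint}.

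A \emph{leg} at scale $\eps$ consists of $\lfloor\tau/(T\eps)\rfloor$ successive periods of the gait, called \emph{blocks}. As $\eps\to0$, the flow of $u_G(t/\eps)$ converges in $C^1$ to the flow of $\bar u_G$. This follows from Gronwall's inequality for the system and its variational equation. So if the start has density $\sigma$, the $i$th anchor has density $\sigma_{iT\eps}+o(1)$, uniformly.

A \emph{plan} is a finite list of leg types. Its \emph{supply} is the continuous function
\[
A(x)=\sum_{\rm types}a_G\int_0^\tau p_*\sigma_t(x)\,dt .
\]
Start legs of each type at the points of independent Poisson processes of intensity $M\sigma$. The plan has \emph{cost at most} $c$ if, whatever sets $P$ are given to the blocks, all these legs can be executed in expected time at most $(c+o(1))M$, as $M\to\infty$ and the scales tend to $0$.

\begin{lemma}\label{lem:plan}
If $\V(f)<\infty$, then for each $\eta>0$ there is a plan with cost at most $\V(f)+\eta$, supply $A\ge f^{1-1/\gamma}-\eta$ everywhere, and footprints of diameter at most $\eta$.
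\end{lemma}
\begin{proof}
It suffices to obtain errors that tend to $0$ with $\eta$.

\emph{Symmetric systems.} Use Lemma~\ref{lem:gait} with $\lambda=0$ and the upper semicontinuity of $\omega$. The support of $f$ is covered by finitely many small open sets, each lying in $p(O_G)$ for a gait $G$ with $a_G\ge(1-\eta)\omega(x)$ throughout the set. Take a subordinate partition of unity $(\chi_G)$, and densities $\sigma_G$ in $O_G$ with $p_*\sigma_G=\chi_Gf^{1-1/\gamma}/a_G$. As $\tau\to0$, the supply of the types $(G,\tau,\sigma_G/\tau)$ converges uniformly to $f^{1-1/\gamma}$. By Lemma~\ref{lem:worst}(ii) and \eqref{eq:Vsym}, the cost is at most $\frac{1+\eta}{1-\eta}\V(f)$.

\emph{Dubins-type systems.} Start with a nearly optimal circulation $\mu$. We proceed in four steps.

\emph{Step 1: interior controls.} For $s>1$, multiply positions and times by $s$ and divide the steering inputs by $s$. This maps trajectories to trajectories and circulations to circulations. By the definition of $\omega$, the rate at the image of $(q,u)$ is at least $s^{d/\gamma-1}\omega(q,u)$. Take $s$ close to $1$ and use the uniform continuity of $f$. We may then assume that the support of $\mu$ has its controls in the relative interior of $\U$, and that $p_*(\omega\mu)\ge(f^{1-1/\gamma}-\eta)\,dx$.

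\emph{Step 2: mixtures of gaits.} Fix $q$, and consider gaits with tolerance $\eta$ and $q\in O_G$. Let $a(u)$ be the supremum of $\sum c_Ga_G$ over their finite convex combinations with $\sum c_G\bar u_G=u$. A constant control with an empty window is a gait. So $a$ is concave and nonnegative on $\U$, and by Lemma~\ref{lem:gait} it is positive in the relative interior. There we also have $a(u)\ge\omega(q,u)$. Indeed, if $a(u)$ is finite, apply Lemma~\ref{lem:gait} with $-\lambda$ a supergradient of $a$ at $u$.

Thus some mixture has mean control exactly $u$ and rate greater than $(1-\eta)\omega(q,u)$. Adding finitely many constant controls with small weights extends this to all $(q',u')$ near $(q,u)$. Cover the support of $\mu$ by finitely many such neighborhoods, and average over $u$ given $q$. Let $\nu$ be the marginal of $\mu$ on $\Q$. We obtain finitely many gaits, Borel probability weights $c_G(q)$, and $r_0>0$ with these properties:
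\begin{itemize}
\item $O_G$ contains the $r_0$-ball about $q$ whenever $c_G(q)>0$;
\item the field $V(q)=\sum c_G(q)h(q,\bar u_G)$ satisfies $\operatorname{div}(V\nu)=0$;
\item $p_*(\sum c_Ga_G\,\nu)\ge(1-\eta)p_*(\omega\mu)$.
\end{itemize}

\emph{Step 3: finitely many curves.} Embed $\Q$ in a Euclidean space and fix a large $T_0$. The superposition principle \cite[Thm.~8.2.1]{ags} applies to a bounded Borel field with $\operatorname{div}(V\nu)=0$. It gives a measure on integral curves $\pi:[0,T_0]\to\Q$ of $V$ whose marginal at every time is $\nu$.

Let $\nu_\pi$ be the image in $\R^d$ of $\sum c_G(\pi(t))a_G\,dt$. Let $\varrho$ be a continuous probability density supported near $0$. The functions $\varrho*\nu_\pi$ form a precompact set in the uniform norm. So there are finitely many curves, with weights $m_\pi$ of total $\nu(\Q)/T_0$, such that
\[
\sum_\pi m_\pi\,\varrho*\nu_\pi\ge f^{1-1/\gamma}-O(\eta).
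\]

\emph{Step 4: chains of legs.} For each of these curves, divide $[0,T_0]$ into short intervals. In each interval run the controls $\bar u_G$ in turn, for the times $\int c_G(\pi(t))\,dt$ over the interval. After every run insert a maneuver from Lemma~\ref{lem:steer}, with negligible total time. As the mesh tends to $0$, the controls converge weakly to that of $\pi$, so the resulting path converges uniformly to $\pi$. In particular each run stays in its domain $O_G$.

Make each run a leg type, with $\sigma$ a probability density concentrated near its start. If these supports are small enough, the maneuvers connect any leg of one type to any leg of the next. The supply $A_\pi$ of this chain is weakly close to $\nu_\pi$. Hence $\varrho*A_\pi$ is uniformly close to $\varrho*\nu_\pi$. Approximate this convolution by a Riemann sum, which is a convex combination of translates of the chain. These translates, weighted by $m_\pi$, form the plan.

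Within one chain, the numbers of legs of the different types are Poisson with a common mean. Their expected maximum exceeds that mean by $O(\sqrt M)$. Traverse the chain this maximum number of times, filling any gaps with idle legs. A traversal and its connection to the next take time at most $(1+\eta)T_0+C$, with $C$ independent of $T_0$. The cost is therefore at most $(1+\eta+C/T_0)\nu(\Q)$.
\end{proof}

\subsection{Collecting in rounds}\label{sec:rounds}

Fix small $\rho,\zeta>0$, and let $\X_\zeta=\{f\ge\zeta\}$. Choose $J$ with $e^{-J\rho}\max f\le\zeta$. Take a plan from Lemma~\ref{lem:plan} with very small $\eta$, and multiply its densities by $1+\rho$. Give each type a level $f^+$ slightly above the maximum of $f$ on its footprint. The cost is then at most $(1+2\rho)\V(f)$, and
\begin{equation}\label{eq:supply}
\sum_{\rm types}(f^+)^{-(1-1/\gamma)}\,a_G\int_0^\tau p_*\sigma_t(x)\,dt>1\qquad(x\in\X_\zeta).
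\end{equation}

For round $j=0,\dots,J-1$, put $n_j=ne^{-j\rho}$. Start the legs of each type at an independent Poisson process of intensity $\rho n_j^{1-1/\gamma}\sigma$, with scale $\eps=(n_jf^+)^{-1/\gamma}$. The expected total time, divided by $n^{1-1/\gamma}$, is at most
\begin{equation}\label{eq:time}
(1+2\rho)\,\V(f)\,\frac{\rho}{1-e^{-\rho(1-1/\gamma)}}+o(1).
\end{equation}

For Dubins-type systems, a block is \emph{inactive}, and collects nothing, if the heading at its anchor is within a small angle $\vartheta$ of $\pm e_1$. All other blocks are \emph{active}. This precaution is needed only in Appendix~\ref{app:sweep}.

For a gait, let $\varphi(y)=\mathbb P[y\in S(\cP\cup\{y\})]$ on $D$, and let $\varphi=0$ elsewhere. The Mecke formula \cite{lp} gives $\int\varphi=a_GT$. Define
\[
H_j(x)=\E\sum_{\text{active anchors $q$ of round }j}\varphi(\psi_{q,\eps}^{-1}(x)),\qquad s_j(x)=\exp\Big(-\sum_{i<j}H_i(x)\Big).
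\]
If all blocks are active, \eqref{eq:cov} shows that $H_j$ converges uniformly to $\rho$ times the left side of \eqref{eq:supply}. The inactive anchors occupy a part of each fibre whose volume tends to $0$ with $\vartheta$. So for small $\vartheta$ and large $n$ we have $H_j\ge\rho$ and $s_j\le e^{-j\rho}$ on $\X_\zeta$.

Only the targets in $\X_\zeta$ take part in the rounds. Those not yet selected are \emph{survivors}. In round $j$, each active block pulls back to $D$ the points of its territory that were survivors when the round began. The pullback of the intensity $nfs_j\mathbf 1_{\X_\zeta}$ is at most $1$, by the choice of $\eps$ and $f^+$. The block adds an independent Poisson process of dummy points with the complementary intensity. It then applies $S$ and visits the selected points.

To analyze this procedure, put $\eps_n=n^{-1/\gamma}$. Let $\bar B_R(q)$ be the projection of the $d_*$-ball of radius $R\eps_n$ about $q$, and set
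\[
k_R(x,x')=\vol\{q\in F_x:x'\in\bar B_R(q)\}.
\]

\begin{lemma}\label{lem:twist}
For each $R$, $\sup_{x\in\X_\zeta}n\int k_R(x,x')^2dx'\to0$.
\end{lemma}
\begin{proof}
The expression is the integral over $F_x^2$ of the bounded function $n\vol(\bar B_R(q)\cap\bar B_R(q'))$. Trivialize $p$ locally and use dominated convergence and the turning condition. It remains to show that this function tends to $0$ along pairs $q_n,q_n'$ in a common fibre whose limits satisfy $E_q\ne E_{q'}$.

The maps $\chi=\psi_{q_n',1}^{-1}\circ\psi_{q_n,1}$ fix $0$ and converge smoothly. In the limit $\partial_i\chi_j(0)\neq0$ for some $i,j$ with $w_i=1<w_j$. By Taylor's theorem, the $j$th coordinate of $\psi_{q_n',\eps_n}^{-1}\circ\psi_{q_n,\eps_n}$ is $o(1)$ plus a polynomial of degree at most $w_j$ with a coefficient tending to infinity. Divide the polynomial by its largest coefficient. Every subsequential limit is a nonzero polynomial, and so has a null zero set. Hence the part of a fixed box on which this coordinate stays below any given bound has measure tending to $0$.
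\end{proof}

The anchors have total intensity at most $Cn\,dq$. By \eqref{eq:cov}, the expected number of legs whose territories cover a given $x$ is therefore $O(1)$. If $\operatorname{dist}(x,x')=O(\eps_n)$, then by (G2) any blocks of one leg that cover $x$ and $x'$ have indices differing by $O(1)$. A second use of \eqref{eq:cov} gives, for some fixed $R$,
\begin{equation}\label{eq:codegree}
\E\#\{\text{legs covering both $x$ and $x'$}\}\le Ck_R(x,x').
\end{equation}

Call a tuple $(x_1,\dots,x_k)$ in $\X_\zeta$, depending on $n$, \emph{separated} if it has diameter $O(\eps_n)$ and $k_R(x_i,x_{i'})\to0$ for all $i<i'$ and all $R$.

\begin{lemma}\label{lem:rounds}
Insert a separated tuple, possibly empty, among the targets, and let $j\le J$.
\begin{enumerate}
\item[(i)] The probability that all the $x_i$ survive $j$ rounds is $\prod_is_j(x_i)+o(1)$.
\item[(ii)] Let $W\subset\X_\zeta$ have volume $O(1/n)$, and let $W\cup\{x_i\}$ have diameter $O(\eps_n)$. Restricted to the event in (i), the law of the other survivors in $W$ is within $o(1)$, in total variation, of $\prod_is_j(x_i)$ times the Poisson law with intensity $nfs_j$.
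\end{enumerate}
\end{lemma}
Since the sequences are arbitrary, these estimates are uniform.
\begin{proof}
First we show that (i), for all tuples, implies (ii) for the same $j$. Restrict to the survival of the $x_i$. By the Mecke formula, the $r$th factorial moment density of the other survivors at $(x'_1,\dots,x'_r)$ equals $\prod_l nf(x_l')$ times the probability that all the $x_i$ and $x'_l$ survive when inserted. By Lemma~\ref{lem:twist}, the enlarged tuple is separated outside a subset of $W^r$ of volume $o(n^{-r})$. So (i) gives the claimed moment densities up to $o(1)$ in $L^1$. They are dominated by $(n\max f)^r$. The inclusion--exclusion formula for Janossy densities \cite[Ch.~4]{lp} now gives (ii).

Statement (i) is trivial for $j=0$. Assume it for $j$, and condition on the legs of round $j$, which are independent of the past. The number of territories that contain some $x_i$ is bounded in probability. By \eqref{eq:codegree}, with probability $1-o(1)$ no leg covers two of the $x_i$. By (G2), these territories then belong to distinct legs. The expected total volume of the pairwise intersections of those from distinct legs is at most
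\[
C\sum_{i,i'}\int k_R(x_i,x')k_R(x_{i'},x')\,dx'=o(1/n).
\]

Apply (ii) to the union of these territories within $\X_\zeta$. Up to an error $o(1)$, and given that the $x_i$ have survived so far, the blocks see independent unit Poisson processes, each with its own point $x_i$ added. The probability that no $x_i$ is selected is thus the product of the factors $1-\varphi(\psi_{q,\eps}^{-1}(x_i))$ over these active blocks, up to $o(1)$. Averaging over the Poisson legs gives $\exp(-\sum_iH_j(x_i))+o(1)$. This proves (i) for $j+1$.
\end{proof}

\subsection{The remaining targets}

Let $\mathcal R$ consist of the final survivors and the targets outside $\X_\zeta$. By Lemma~\ref{lem:rounds}, its intensity is at most $(\zeta+o(1))n$.

\begin{lemma}\label{lem:clean}
There is a function $\iota(\zeta)$, independent of the plan and tending to $0$ with $\zeta$, such that $\limsup_nn^{-(1-1/\gamma)}\E\,\tsp(\mathcal R)\le\iota(\zeta)$. Moreover, $\limsup_n\cL_n(f)<\infty$.
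\end{lemma}
For symmetric systems this follows from Lemma~\ref{lem:worst}(i) and Jensen's inequality. For Dubins-type systems it is proved in Appendix~\ref{app:sweep}.

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}]
Proposition~\ref{prop:lb} gives the lower bound. Together with the second assertion of Lemma~\ref{lem:clean}, it gives $\V(f)<\infty$. Also $\V(f)>0$, since $\omega$ is bounded over the support of $f$. Add $\iota(\zeta)$ to \eqref{eq:time} and let $\zeta,\rho\to0$. This yields $\limsup_n\cL_n(f)\le\frac\gamma{\gamma-1}\V(f)$. The corollary follows from \eqref{eq:Vsym} and Proposition~\ref{prop:agility}.
\end{proof}

\section{The Limit for Rigid Systems}\label{sec:rigid}

Let $\Pi$ be symmetric and rigid. The spaces $E_q$ form a subbundle $E$ of $T\X$. Locally $\Delta^1$ is spanned by vertical fields and lifts of a frame of $E$. So the brackets of $E$ of length at most $k$ span $dp(\Delta^k)$. Section~\ref{sec:model} therefore applies to $(\X,E)$ itself, with the same $\gamma$. Let $d_E$ be the sub-Riemannian distance of $E$, and let $\psi_{x,\eps}$ be its rescaled coordinates.

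Each $q$ defines a norm $|\cdot|_q$ on $E_q$ with unit ball $dp(h(q,\U))$, and this norm is continuous in $q$. The duration of a trajectory is at least the length of its projection, measured in the norms along the trajectory. Conversely, a curve tangent to $E$ has a lift from any configuration over its initial point for which equality holds. This follows from the existence theorem for differential inclusions with compact convex upper semicontinuous right side \cite{filippov}, applied to the controls of least norm that give the prescribed velocity.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Write $\eps=n^{-1/\gamma}$. Let $\Lambda_M(S)$ be the minimum of $\sum_i(M+\tsp(S_i)/\eps)$ over partitions $(S_i)$ of $S$.

\emph{Step 1: comparison with tours.} For $|S|=O(n)$ and $\eta>0$ we claim that
\begin{equation}\label{eq:patch}
\Lambda_M(S)-M\le\tsp(S)/\eps\le(1+\eta)^2\Lambda_M(S)+C_\eta M^{-(1-1/\gamma)}n+o(n).
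\end{equation}
The first inequality is clear. With Lemma~\ref{lem:worst}, it shows that an optimal partition has at most $Cn/M+1$ parts.

By compactness there are $\tau>0$ and finitely many local sections of $p$ with the following property. Each trajectory of duration at most $\tau$ that meets a target can be assigned a section whose norms agree with its own up to a factor $1+\eta$. The same agreement holds along any lift, started on that section, of a curve of $d_E$-length at most $\tau$ that meets the projected trajectory.

Cut the trajectories of an optimal partition into pieces of duration at most $\tau$, and discard pieces without targets. There remain $k\le Cn/M+o(n)$ pieces. For each section, Lemma~\ref{lem:worst}(i) gives a closed curve of length $O(k^{1-1/\gamma})$ through the ends of its projected pieces. Doubling some arcs of this curve makes all degrees even. An Euler circuit then traverses each piece once. Cut the circuits into $O(n^{1-1/\gamma})$ arcs of length at most $\tau$. Lift those that meet a piece, starting on the section, and join the lifts by Lemma~\ref{lem:worst}(ii). This proves \eqref{eq:patch}.

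\emph{Step 2: localization.} Let centres arrive as a unit Poisson process on $\X\times[0,\infty)$. Assign each point to the first centre within $d_E$-distance $R\eps$, and call the resulting classes cells. Consecutive targets of an optimal part are within distance $CM\eps$, since otherwise splitting the part would lower the cost. Cutting parts whenever they change cells gives
\[
0\le\sum_{\text{cells }W}\Lambda_M(S\cap W)-\Lambda_M(S)\le M\,\#\{x\in S:\text{the $CM\eps$-ball at $x$ meets two cells}\}.
\]
That ball lies in one cell if the first centre within $(R+CM)\eps$ of $x$ is within $(R-CM)\eps$ of $x$. The probability of this tends to $((R-CM)/(R+CM))^\gamma$. So the expected error is $O(nM^2/R)+o(n)$.

\emph{Step 3: convergence.} For fixed $x$ and finite $P\subset\R^d$, the quantity $\tsp(\psi_{x,\eps}(P))/\eps$ converges. Indeed, in a frame of $E$, a trajectory of duration $O(\eps)$ sees a single norm $|\cdot|_q$, with $q\in F_x$, up to a factor $1+o(1)$. By lifting, every $q\in F_x$ is available. For each such norm the rescaled distances converge, and they do so uniformly over this compact family of norms.

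Share $\Lambda_M(\cP_{nf}\cap W)$ equally among the targets of the cell $W$. The share of a target at $x$ lies in $[0,M]$, and it depends only on the targets and centres within $3R\eps$ of $x$. Volume is locally doubling for $d_E$, so almost every $x$ is a Lebesgue point of $f$ for this metric. At such $x$ the rescaled targets converge in total variation to a Poisson process of intensity $f(x)$. Rescaled distances converge, and model spheres are null. The expected share therefore converges to a number $c_{M,R}(x,f(x))$. By the Mecke formula and dominated convergence,
\[
\frac1n\,\E\sum_W\Lambda_M(\cP_{nf}\cap W)\to\int c_{M,R}(x,f(x))f(x)\,dx .
\]
Choose $\eta$ small, then $M$ large, then $R$ large. Steps 1 and 2 show that $\cL(f)=\lim_n\cL_n(f)$ exists and is approximated by these integrals. In particular $\cL$ is additive over functions that are nonzero on disjoint sets.

\emph{Step 4: the form of the limit.} Changing $n$ gives $\cL(tf)=t^{1-1/\gamma}\cL(f)$. By additivity and \eqref{eq:L1}, the map $W\mapsto\cL(\mathbf 1_W)$ is a locally finite, absolutely continuous measure $\kappa\,dx$. Thus $\cL(f)=\int\kappa f^{1-1/\gamma}$ for simple $f$. Monotone convergence and \eqref{eq:L1} extend this to all $f$. Finally, $\kappa\ge1/\omega>0$ almost everywhere, by Proposition~\ref{prop:lb} and \eqref{eq:Vsym}.
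\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
The pairs with $p(q)=p(q')$ form a connected analytic manifold. If $\Pi$ is not rigid, the pairs with $E_q=E_{q'}$ form a proper analytic subset, which is null. The set of $x$ for which this subset contains $F_x^2$ is then closed and null. For every other $x$, the subset is null in the connected manifold $F_x^2$. So $\Pi$ is turning, and one of the two theorems applies.
\end{proof}

\section{Conclusion}

For regular symmetric turning systems, and for Dubins-type vehicles with continuous densities, the rate at which one pass collects points determines the tour length up to a factor $\gamma/(\gamma-1)$. Drift enters through the requirement that the passes form a circulation. For regular symmetric rigid systems the normalized length converges.

\subsection{Future work}

We have not proved that a limit exists for turning systems, even for the Reeds--Shepp or Dubins car. We have no closed form for $\omega$ or $\kappa$. Proposition~\ref{prop:lb} allows any regular drift, but our upper bound with drift uses translation invariance and a linear local model. Position-dependent drift is therefore not covered by it. Neither are state constraints, such as a speed limit on a double integrator.

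\appendices

\section{Collection Rate and Agility}\label{app:agility}

\begin{proof}[Proof of Proposition~\ref{prop:agility}]
Fix $q$. Errors $o(1)$ vanish as $n\to\infty$ and the neighborhood of $q$ shrinks.

\emph{Lower bound.} Choose a smooth $\chi$ on $\X$ whose greatest rate of increase at $q$, over all controls, is $1$. In rescaled coordinates, $\chi$ becomes a nonzero linear form. After changing its sign if necessary, the set $\bar R_r(q')\cap\{\chi>\chi(pq')\}$ has volume at least $(\frac12-o(1))g(q)r^\gamma$ for $q'$ near $q$ and small $r$. Choose $r$ with $ng(q)r^\gamma=2t$.

From $q'$, reveal the Poisson points of this set in increasing order of $\chi$. If one is found, stop revealing and go to it, in time at most $r$. If none is found, move above every revealed level of $\chi$, in time $(1+o(1))r$. In either case the region above the new position is unrevealed. So each step succeeds with conditional probability at least $1-e^{-t}-o(1)$.

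With the best $t$, this strategy collects points at rate at least $(c_\gamma-o(1))(ng(q))^{1/\gamma}$. Cover $\{q\}\times\U$ by finitely many sets $O$ and apply \eqref{eq:max}. This gives $\max_u\omega(q,u)\ge c_\gamma g(q)^{1/\gamma}$.

\emph{Upper bound.} We use the covering sequences of \cite{agk} at a different scale. Put $r=r_0n^{-1/\gamma}=(1+\eta)\eps$, and sample a trajectory at intervals $(1-\eta)\eps$. If one sample lies in a ball of radius $r$, the next lies in the concentric ball of radius $2\eps$. It therefore lies in one of $b$ prescribed balls of radius $r$. There are polynomially many choices for the first ball, and the whole trajectory stays within $3r/2$ of the chosen centres. Apply \eqref{eq:max} and let $\eta\to0$ to get
\[
\omega(q,u)\le\frac{\log b+(e^t-1)g(q)(3r_0/2)^\gamma}{tr_0}.
\]
Take $t=\gamma$, and choose $r_0$ with $g(q)(3r_0/2)^\gamma=e^{-\gamma}\log b$. The right side is then at most $\beta'g(q)^{1/\gamma}$.
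\end{proof}

\section{Final Sweeps for Dubins-Type Vehicles}\label{app:sweep}

A vehicle with drift cannot always visit a small set cheaply. To prove Lemma~\ref{lem:clean}, we show that $\mathcal R$ is evenly spread at every relevant scale.

\emph{Cells and sweeps.} Let $r_i=2^i\eps_n$, and let $i_1$ be the largest index with $r_{i_1}\le\sqrt{\eps_n}$. Tile $\R^d$ by nested \emph{level-$i$ cells}. These are boxes of length $r_i$ along $e_1$ and width $r_i^2$ in the other directions. A cell has volume $2^{\gamma i}/n$ and has $2^\gamma$ children.

The heading map is a submersion on a compact manifold, and $0$ is interior to $\U'$. So the vehicle can follow every curve of curvature at most some $c_0>0$. Using bump functions, such a curve can pass through a prescribed point in every $C$th cell of a row. There are $O(r_i^{1-\gamma})$ rows. Hence a \emph{sweep}, which visits one prescribed point in each level-$i$ cell meeting the support of $f$, takes time $O(2^{-(\gamma-1)i}n^{1-1/\gamma})$.

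\emph{A moment bound.} Let $W$ be a cell of level $0\le i\le i_1$. Let $Z$ be a function of $\mathcal R\cap W$ that changes by at most $1$ when a point is added. We claim that, for each even $k$,
\begin{equation}\label{eq:moment}
\E|Z-\E Z|^k\le C_k2^{\gamma ik/2},
\end{equation}
where $C_k$ may depend on the plan and the other parameters of the rounds.

The targets and the legs, marked with their dummy points, form one Poisson process $\Xi$, with some intensity $\Lambda$. Let $D_zZ$ be the change in $Z$ when $z$ is deleted from $\Xi$ or added to it. The moment inequality of \cite[Sec.~4.7]{aps} and \cite[Sec.~4]{gst} states that
\[
\E|Z-\E Z|^k\le C'_k\,\E\,\Gamma^{k/2},\qquad\Gamma=\sum_{z\in\Xi}(D_zZ)^2+\int(D_zZ)^2\,d\Lambda(z),
\]
with $C_k'$ depending only on $k$.

The fate of a target in $W$ involves only targets in the $C\eps_n$-neighborhood $W^+$ of $W$. Any leg has $O(1)$ active territories that meet $W^+$. Indeed, by (G2) they occur within a time $O(\sqrt{\eps_n})$. During that time the reference heading is almost constant, and it makes an angle of at least $\vartheta/2$ with $\pm e_1$. Since $W^+$ has width $O(\eps_n)$, the leg crosses it in $O(1)$ blocks.

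Join a target in $W^+$ to a leg if it lies in one of the leg's active territories. The possible neighbors of any target or leg then have $\Lambda$-measure $O(1)$. Moreover, $|D_zZ|$ is at most the number of paths of length at most $2J$ from $z$ to targets in $W$. So $\Gamma$ is bounded by a count of pairs of such paths with a common root.

Expand $\E\,\Gamma^{k/2}$ by the Mecke formula, according to which vertices coincide. Each of the finitely many patterns is a graph with at most $k/2$ components, and each component contains a target in $W$. Integrating along a spanning tree from that target bounds the contribution of a component by $Cn\vol(W)=C2^{\gamma i}$. This proves \eqref{eq:moment}.

For fixed $i$ and large $n$, the constant in \eqref{eq:moment} can be taken independent of the plan and the other parameters. Indeed, by Lemma~\ref{lem:rounds}(ii), $\mathcal R\cap W$ is close in total variation to a Poisson process of intensity at most $\zeta n\le n$. Its size is dominated by a Poisson variable of bounded mean, so the moments are close as well. The same moment inequality applies to that Poisson process.

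\emph{The schedule.} Fix a large $i_0$, and let $\zeta\le2^{-\gamma i_0}$. For $i=i_0,\dots,i_1$, make $m_i=\lceil2^{(\gamma-5/4)i}\rceil$ sweeps at level $i$. Each takes one remaining target from every nonempty cell. Their total time is $O(2^{-i_0/4}n^{1-1/\gamma})$.

Let $Z_i$ be the number of targets in a level-$i$ cell before the sweeps of that level. Then $Z_i'=(Z_i-m_i)^+$ remain afterwards. The bound \eqref{eq:moment} applies to $Z_i$. Since $\gamma\ge3$, we have $m_i\ge2^{(\gamma/2+1/4)i}$. With $k=6\gamma+2$, the condition $\E Z_i\le m_i/2$ therefore implies
\[
\E Z_i'\le(m_i/2)^{1-k}\,\E|Z_i-\E Z_i|^k\le2^kC_k2^{-\gamma i}.
\]
Beyond some level that depends on the plan but not on $n$, the right side is at most $1$. Below that level we use the plan-independent constant, and it is at most $1$ because $i_0$ is large.

We have $\E Z_{i_0}\le2$. If $\E Z_i'\le1$ in every cell, then $\E Z_{i+1}\le2^\gamma\le m_{i+1}/2$. By induction the displayed bound holds up to level $i_1$. There are $O(2^{\gamma i_1})$ cells at that level, so $O(1)$ targets remain in expectation. We visit these one at a time. Taking $i_0$ as large as $\zeta$ allows gives the first assertion of Lemma~\ref{lem:clean}.

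For the second assertion, use no rounds, and apply the same schedule to $\cP_{nf}$ with $n$ replaced by $n\max f/\zeta$. \qed

\end{document}
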